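\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimum Redundancy of Variable-to-Variable Codes\\
for Regular Hidden Markov Sources:\\
Tight Bounds and Fractal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

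\begin{abstract}
A variable-to-variable (V2V) length code is free to choose where each phrase
ends. When the source has hidden states, this freedom must serve two
purposes. The phrase probability should be close to a power of two, and the
posterior law of the state should be close to the one for which the next
dictionary was built. We determine the resulting minimum redundancy, up to
constant factors, for every \emph{regular} hidden Markov source, namely, one
with a minimal representation by $k\times k$ entrywise positive, invertible
matrices, $k\ge2$. For codes that switch among $K$ prefix-coded dictionaries
of at most $M$ phrases each, it is of order $\epsilon^2/\log M$, uniformly in
$K$. Here $\epsilon\,Q_K(\epsilon)\asymp1/\log M$, and $Q_K(\epsilon)$ is the
largest Blackwell measure of a union of $K$ balls of radius $\epsilon$. For
ordinary V2V codes ($K=1$) we also obtain the exact first-order asymptotics,
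under a further non-resonance condition that holds for almost every source.

It follows that for fixed $K$ the minimum redundancy is
$(\log M)^{-1-2/(1+d)+o(1)}$ whenever the Blackwell measure has an $L^\infty$
dimension $d$, as it always does for two states. For a symmetric binary Markov
chain observed in weak noise, the exponent is obtained in closed form.
\end{abstract}

\section{Introduction}

\subsection{Objectives and motivation}

A variable-to-variable (V2V) length code cuts the source sequence into
phrases, taken from a dictionary of $M$ words, and replaces each phrase by a
binary codeword. Its redundancy is the excess of its compression rate over the
entropy rate. Merhav \cite{merhav} analyzed the realized compression ratio of
a given V2V code, and listed as open the problem of the smallest redundancy
attainable with a given $M$. For sources with memory, he also observed that
the state at the phrase boundaries need not follow the stationary law of the
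source, and noted that his boundary-state construction applies to hidden
states as well. We turn this observation into a design principle, and use it
to solve the redundancy problem for hidden Markov sources that satisfy a
generic regularity condition.

The mechanism is as follows. A code loses bits at each phrase boundary for two
reasons: the codeword length must be rounded to an integer, and what has been
learned about the hidden state is discarded. The parser can avoid both losses
by waiting. Suppose it waits until the self-information of the phrase is
within $\epsilon$ of an integer and the posterior of the state (the
\emph{filter}) is within $\epsilon$ of a design point. Both losses are then of
order $\epsilon^2$. The filter is distributed according to the Blackwell
measure $\mu$, which is often a fractal. With $K$ dictionaries there are $K$
design points, and the wait should last about $1/[\epsilon Q_K(\epsilon)]$
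symbols, where $Q_K(\epsilon)$ is the largest $\mu$-mass of $K$ balls of
radius $\epsilon$. A dictionary of size $M$ allows a wait of order $\log M$.

We prove that this balance is achievable and cannot be improved. For every
regular source (Definition~\ref{def:regular}), the minimum redundancy
$r^*(M,K)$ with $K$ prefix-coded dictionaries of size at most $M$ has the
following properties.
\begin{enumerate}
\item[1)] It is of order $\epsilon^2/\log M$, where
$\epsilon Q_K(\epsilon)\asymp1/\log M$, with constants independent of $K$
(Theorem~\ref{thm:order}).
\item[2)] For $K=1$ and a non-resonant source, it is asymptotically equal to
the root of an explicit equation involving $\mu$ (Theorem~\ref{thm:exact}).
\item[3)] For fixed $K$, it decays like $(\log M)^{-1-2/(1+d)+o(1)}$ if $\mu$
has $L^\infty$ dimension $d$. With $k$ states it is always
$O((\log M)^{-1-2/k})$, whereas block codes cannot improve on the order
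$1/\log M$ (Section~\ref{sec:exponent}).
\item[4)] If $\mu$ is exact-dimensional, then the number of dictionaries
needed to reach the best possible order, $(\log M)^{-3}$, is a power of
$\log M$ whose exponent is that dimension (Corollary~\ref{cor:many}).
\end{enumerate}
For memoryless sources, the redundancy of V2V codes depends on Diophantine
properties of the letter probabilities. No such condition appears in
Theorem~\ref{thm:order}. The reason is that the hidden memory of a regular
source spreads the self-information uniformly modulo one, on very fine scales
(Proposition~\ref{prop:equi}). The results therefore apply to concrete sources
with rational parameters, such as the one in Section~\ref{sec:example}.

\subsection{Related work}

To our knowledge, the minimum redundancy of V2V codes has not been studied for
sources whose state cannot be recovered from the observations. The closest
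work is the following.

\paragraph{V2V length coding.}
Khodak \cite{khodak} constructed codes for memoryless sources with redundancy
$O(\bar L^{-5/3})$, where $\bar L$ is the mean phrase length, and stated a
lower bound of order $\bar L^{-9}(\ln\bar L)^{-8}$ for almost all of them.
Bugeaud, Drmota, and Szpankowski \cite{bds} made the construction explicit and
gave further bounds for Markov sources and for almost all sources; see also
the survey \cite{ds}. We use two ideas of Khodak: the identity
\eqref{eq:khodak}, and the adjustment of a Kraft sum by passing, one word at a
time, from a code that rounds up to a code that rounds down.

\paragraph{Parsing of sources with memory.}
Tjalkens and Willems \cite{tw} and Savari and Gallager \cite{sg} studied
variable-to-fixed length codes for Markov sources, where the dictionary can be
chosen according to the observed state. Our codes with $K$ dictionaries follow
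that model. Lemma~\ref{lem:formula} is a hidden-state version of the
conservation of entropy \cite{savari}.

\paragraph{The Blackwell measure.}
Blackwell \cite{blackwell} introduced $\mu$ to express the entropy rate. Its
dimension was studied in \cite{bps}. Marzen and Crutchfield \cite{mc} used its
box-counting and information dimensions to bound the resources needed for
nearly optimal prediction. A predictor must describe the filter at all times.
A parser chooses the times, and so with a fixed number of dictionaries it is
the heaviest balls of $\mu$ that matter.

\paragraph{Equidistribution and optimal stopping.}
The cancellation behind Proposition~\ref{prop:equi} is of the kind discovered
by Dolgopyat \cite{dolgopyat}, and developed for Cantor sets by Naud
\cite{naud} and for i.i.d.\ matrix products by Li \cite{li}. We need only a
weaker rate, for which we give a direct proof. The differential equation
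\eqref{eq:ode} is of the type familiar from optimal stopping of Poisson
arrivals \cite{karlin,kr}.

\section{System model and background}
\label{sec:model}

\subsection{Source model and notation}

The source emits symbols $X_1,X_2,\dots$ from an alphabet $\mathcal X$ of
finite size $\alpha\ge2$, and has hidden states $S_0,S_1,\dots$ in a set of
size $k\ge2$. It is specified by $k\times k$ matrices $A_x$, where
$[A_x]_{ss'}$ is the probability of emitting $x$ and moving to $s'$ when the
current state is $s$. The state transition matrix $\Pi=\sum_xA_x$ has
stationary row vector $\pi$. For a word $w=x_1\cdots x_n$, let $|w|=n$ and
$A_w=A_{x_1}\cdots A_{x_n}$. For $z$ in the simplex $\cP$ of probability row
vectors, define
\begin{equation}
P_z(w)\dfn zA_w\one,\qquad z\cdot w\dfn\frac{zA_w}{zA_w\one},
\end{equation}
where $\one$ is the all-ones column. Thus $P_z$ is the law of the source when
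$S_0\sim z$, and $z\cdot w$ is the filter after $w$ has been observed. We
write $P=P_\pi$, and denote the entropy rate by $H$.

\begin{definition}
\label{def:regular}
The source is \emph{regular} if (i) every entry of every $A_x$ is positive,
(ii) every $A_x$ is invertible, and (iii) the representation is minimal, in
the sense that the rows $\pi A_w$ span $\mathbb R^k$ and so do the columns
$A_w\one$. It is \emph{non-resonant} if no nonempty word $w$ has spectral
radius $\spr(A_w)$ equal to an integer power of two.
\end{definition}

For a Markov chain observed through a memoryless channel, (i) and (ii) say
that $\Pi$ is positive and invertible and that the channel has no zero
entries. For $k=2$, (iii) says that the source is not memoryless. Almost every
positive source is regular and non-resonant, because the exceptions lie in
countably many proper analytic subsets of the parameter space. To see that
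(iii) can hold, let $\Pi$ be symmetric and close to the identity, let one
letter have distinct probabilities in the $k$ states, and use a Vandermonde
determinant.

From now on the source is assumed regular. Logarithms are to base $2$, and
$|\cdot|$ applied to a vector is the Euclidean norm. The letters $c$ and $C$
denote positive constants that may change from line to line. They depend only
on the source and on any subscripts shown. We write $f\asymp g$ if
$cg\le f\le Cg$.

Let $\cZ$ be the convex hull of the normalized rows of all the $A_x$. It is a
compact set of strictly positive vectors, and it contains $\pi$ and every
$z\cdot w$ with $|w|\ge1$. For $z,z'\in\cZ$ and finite nonempty
$F\subset\cZ$, define
\begin{equation}
D(z'\|z)\dfn\lim_{n\to\infty}\sum_{|w|=n}P_{z'}(w)\log\frac{P_{z'}(w)}{P_z(w)},
\qquad D(z'\|F)\dfn\min_{z\in F}D(z'\|z).
\end{equation}
Note that there is no normalization by $n$.

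\begin{lemma}[Standard properties]
\label{lem:basic}
There is $\theta<1$ such that the following hold.
\begin{enumerate}
\item[(a)] For $z,z'\in\cP$, $|z\cdot w-z'\cdot w|\le C\theta^{|w|}$ and
$|z\Pi^n-\pi|\le C\theta^n$. The first bound also holds for the normalized
action of $A_w$ on nonnegative columns.
\item[(b)] For $z,z'\in\cZ$, $|\log[P_{z'}(w)/P_z(w)]|\le C|z'-z|$. Hence
$P(ww')\asymp P(w)P(w')$. Also, $c\le P_z(x)\le1-c$ for every letter $x$.
\item[(c)] $D$ is Lipschitz on $\cZ\times\cZ$, and $D(z'\|z)\asymp|z'-z|^2$.
\item[(d)] For $z\in\cZ$ and $\eta>0$,
$P_z\{|\log P_z(X^n)+nH|>\eta n\}\le C_\eta e^{-c_\eta n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Birkhoff's contraction theorem for positive matrices
\cite[Ch.~3]{seneta}. Part (b) follows from positivity, since the likelihood
ratio is at most $\max_sz'_s/z_s$.

For (c), the partial derivatives of the $n$-letter divergence are bounded
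uniformly in $n$, by (b) and $\sum_{|w|=n}A_w\one=\one$. The upper bound
follows from (b) and the bound on divergence by the $\chi^2$ distance. The
lower bound follows from Pinsker's inequality, since finitely many columns
$A_w\one$ span $\mathbb R^k$.

For (d), the Shannon--McMillan theorem and (b) give a length $b$ with
$|\E_z\{\log P_z(X^b)\}+bH|\le\eta b/2$ for all $z\in\cZ$. Apply Azuma's
inequality to the increments of $\log P_z(X^n)$ over blocks of length $b$.
\end{proof}

By (a), $z\cdot(X_{-n}\cdots X_0)$ converges, for the two-sided stationary
source, to a limit that does not depend on $z$. Its law is the \emph{Blackwell
measure} $\mu$. Define
\begin{equation}
Q_K(\epsilon)\dfn\sup_{|F|\le K}\mu\{z:\ \mathrm{dist}(z,F)\le\epsilon\}.
\end{equation}
Projection onto the convex set $\cZ$ shows that it suffices to take
$F\subset\cZ$. Covering balls by smaller balls gives, uniformly in $K$,
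\begin{equation}
\label{eq:doubling}
Q_K(2\epsilon)\le CQ_K(\epsilon),\qquad
Q_K(\epsilon)\ge c\min\{1,\epsilon^{k-1}\}.
\end{equation}

\subsection{V2V codes with one or several dictionaries}

A code with $K$ dictionaries has three components:
\begin{enumerate}
\item[1)] Dictionaries $\mathcal D_1,\dots,\mathcal D_K$ of nonempty words,
each being the leaf set of a finite complete $\alpha$-ary tree.
\item[2)] A binary prefix code on each $\mathcal D_j$, with lengths
$\ell_j(y)$.
\item[3)] A function $g(j,y)$ that names the dictionary used after the phrase
$y\in\mathcal D_j$. Every dictionary is assumed reachable from every other.
\end{enumerate}
Thus the $i$-th phrase $Y_i$ is taken from $\mathcal D_{J_{i-1}}$, and
$J_i=g(J_{i-1},Y_i)$. The case $K=1$ is the V2V code of \cite{merhav}. By the
Kraft--McMillan inequality, the prefix condition then entails no loss.

Let $\Sigma_n$ and $\Lambda_n$ be the numbers of source symbols and code bits
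in the first $n$ phrases. As in \cite{merhav}, the strong Markov property
shows that $(J_i,S_{\Sigma_i})$ is a Markov chain. It is irreducible, since
all the $A_y$ are positive. Under its stationary law, let
$\bar L=\E\{\Sigma_1\}$ and $\bar\ell=\E\{\Lambda_1\}$, and let $\bar z_j$ be
the conditional law of the state given the index $j$. Each $\bar z_j$ is an
average of vectors $\bar z_i\cdot y$, so it lies in $\cZ$. From any initial
condition, $\Lambda_n/\Sigma_n\to\rho\dfn\bar\ell/\bar L$ almost surely. The
\emph{redundancy} is $r\dfn\rho-H$. We denote by $r^*(M,K)$ its minimum over
all codes with at most $K$ dictionaries, each of size at most $M$.

\subsection{Notation summary}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & First defined\\
\midrule
$z\cdot w$, $\cZ$, $D$ & filter, a set containing its values, divergence & \S\ref{sec:model}\\
$\mu$, $Q_K$ & Blackwell measure, its concentration function & \S\ref{sec:model}\\
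$\bar L$, $\bar z_j$, $r$ & mean phrase length, boundary laws, redundancy & \S\ref{sec:model}\\
$\beta$, $\Gamma_F$, $T_K$ & $(\ln2)/2$, gain function, time horizon & \S\ref{sec:results}\\
$\delta$, $\psi(\delta)$ & rounding error, its cost & \S\ref{sec:formula}\\
$W_n$, $\nu$, $\varphi$, $\chi$ & parsing chain, its limit law, quadratic and exact costs & \S\ref{sec:equi}\\
$T$, $\sigma$, $v(t)$ & time scale, cost scale, stopping threshold & \S\ref{sec:scales}\\
\bottomrule
\end{tabular}
\end{center}

\section{The minimum redundancy}
\label{sec:main}

We first state the two main theorems. We then express the redundancy as the
cost of stopping a Markov chain (Section~\ref{sec:formula}), and collect the
facts needed about that chain and its scales
(Sections~\ref{sec:equi}--\ref{sec:scales}). The converse is proved in
Section~\ref{sec:converse}, and the codes are built in
Sections~\ref{sec:rules}--\ref{sec:codes}.

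\subsection{Main results}
\label{sec:results}

Define
\begin{equation}
\epsilon(M,K)\dfn\inf\Bigl\{\epsilon>0:\ \epsilon\,Q_K(\epsilon)\ge\frac1{\log M}\Bigr\}.
\end{equation}

\begin{theorem}[Order of the minimum redundancy]
\label{thm:order}
For every regular source there are $c$, $C$, and $M_0$ such that, for all
$M\ge M_0$ and all $K\ge1$,
\begin{equation}
c\,\frac{[\epsilon(M,K)]^2}{\log M}\le r^*(M,K)\le
C\,\frac{[\epsilon(M,K)]^2}{\log M}.
\end{equation}
\end{theorem}

To state the exact result, let $\beta\dfn(\ln2)/2$, and for $F\subset\cZ$
define
\begin{equation}
\Gamma_F(v)\dfn\frac4{3\sqrt\beta}\int[v-D(z\|F)]_+^{3/2}\,\mu(\dif z),
\qquad
T_K(\lambda)\dfn\min_{|F|\le K}\int_0^\infty\frac{\dif v}{\lambda+\Gamma_F(v)}.
\end{equation}
The minimum is attained, by compactness and Lemma~\ref{lem:basic}(c).
Lemma~\ref{lem:scales}(a) below shows that there is a unique
$\lambda(M,K)>0$ with
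\begin{equation}
T_K(\lambda(M,K))=\frac{\log M}{H}.
\end{equation}

\begin{theorem}[Exact asymptotics]
\label{thm:exact}
For every regular source, $r^*(M,K)\ge(1-o(1))\lambda(M,K)$ as $M\to\infty$,
uniformly in $K$. If the source is also non-resonant, then
\begin{equation}
\lim_{M\to\infty}\frac{r^*(M,1)}{\lambda(M,1)}=1.
\end{equation}
\end{theorem}

\subsection{A formula for the redundancy}
\label{sec:formula}

\begin{lemma}
\label{lem:formula}
Under the stationary law of a code, for every $m\ge1$,
\begin{equation}
\label{eq:identity}
mr\bar L=\E\bigl\{\Lambda_m+\log P_{\bar z_{J_0}}(Y_1^m)
+D(\bar z_{J_0}\cdot Y_1^m\|\bar z_{J_m})\bigr\},
\end{equation}
where $Y_1^m=Y_1\cdots Y_m$. Moreover, for arbitrary $z_1,\dots,z_K\in\cZ$,
\begin{equation}
\label{eq:upper}
r\bar L\le\E\bigl\{\Lambda_1+\log P_{z_{J_0}}(Y_1)
+D(\bar z_{J_0}\cdot Y_1\|z_{J_1})\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
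Let $h_n=H(Y_1^n|J_0)=-\E\{\log P_{\bar z_{J_0}}(Y_1^n)\}$. Since
$\Sigma_n/n\to\bar L$, Lemma~\ref{lem:basic}(d) and bounded convergence give
$h_n/n\to H\bar L$. The index $J_m$ is a function of $(J_0,Y_1^m)$, so by
stationarity,
\[
h_{m+n}-h_n=h_m-I(J_0,Y_1^m;Y_{m+1}^{m+n}\mid J_m).
\]
Given $(J_0,Y_1^m)$, the remaining symbols have law
$P_{\bar z_{J_0}\cdot Y_1^m}$. Given only $J_m$, they have law
$P_{\bar z_{J_m}}$. Hence the mutual information increases to
$\E\{D(\bar z_{J_0}\cdot Y_1^m\|\bar z_{J_m})\}$. The left-hand side therefore
converges, and its limit must be $mH\bar L$. This gives \eqref{eq:identity}.

Next, $P_z$ is linear in $z$, and
$\E\{\bar z_{J_0}\cdot Y_1|J_1\}=\bar z_{J_1}$. Consequently,
\[
\E\{D(\bar z_{J_0}\cdot Y_1\|z_{J_1})\}
=\E\{D(\bar z_{J_0}\cdot Y_1\|\bar z_{J_1})\}+\E\{D(\bar z_{J_1}\|z_{J_1})\}.
\]
By stationarity and data processing, the last term is at least
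$\E\{\log[P_{\bar z_{J_0}}(Y_1)/P_{z_{J_0}}(Y_1)]\}$. Substituting into
\eqref{eq:identity} with $m=1$ gives \eqref{eq:upper}.
\end{proof}

The first two terms in \eqref{eq:identity} form a rounding error $\delta$, and
Kraft's inequality reads $\E\{2^{-\delta}\}\le1$. Following \cite{khodak}, let
$\psi(\delta)\dfn\delta+(2^{-\delta}-1)/\ln2$, so that
\begin{equation}
\label{eq:khodak}
\E\{\delta\}=\E\{\psi(\delta)\}+\frac{1-\E\{2^{-\delta}\}}{\ln2}.
\end{equation}
The function $\psi$ is convex and nonnegative, and
$\psi(\delta)=\beta\delta^2+O(|\delta|^3)$ near zero.

\subsection{Equidistribution of the filter and the self-information}
\label{sec:equi}

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-\frac12,\frac12)$.
Given an initial point $(z,u)\in\cZ\times\mathbb T$, draw the source from
$P_z$ and set
\begin{equation}
W_n=(Z_n,U_n)\dfn\bigl(z\cdot X^n,\ u+\log P_z(X^n)\bmod1\bigr).
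\end{equation}
This is a Markov chain. Let $\nu$ be the product of $\mu$ and Lebesgue measure
on $\mathbb T$. For a given $F$, let
\begin{equation}
\varphi(z,u)\dfn D(z\|F)+\beta u^2 .
\end{equation}
If the chain is stopped at time $L$ with a rounding error $\delta\equiv U_L$
(mod $1$), the \emph{cost} is
\begin{equation}
\chi\dfn D(Z_L\|F)+\psi(\delta)\ \ge\ c\,\varphi(W_L).
\end{equation}
A \emph{target} is a set of the form
$\{(z,u):\varphi(z,u)<v,\ u\in\mathcal I\}$, where $F$ is any finite nonempty
subset of $\cZ$, $v\le\beta/4$, and $\mathcal I$ is an interval. Integrating
over $u$ gives, for $v\le\beta/4$,
\begin{equation}
\label{eq:volumes}
\nu\{\varphi<v\}=\Gamma_F'(v),\qquad\int[v-\varphi]_+\,\dif\nu=\Gamma_F(v).
\end{equation}
The following estimate is proved in Appendix~A.

\begin{proposition}[Equidistribution]
\label{prop:equi}
For every initial point, every target $G$, and every $n\ge1$,
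\begin{equation}
|\Pr\{W_n\in G\}-\nu(G)|\le e_n\dfn Ce^{-c\sqrt n}.
\end{equation}
\end{proposition}

We fix an integer $m_0\ge1$ with $\sum_{n\ge m_0}e_n\le1/4$.

\begin{lemma}[Hitting a target]
\label{lem:hit}
From any initial point, a target $G$ with $\nu(G)>0$ is visited within
$C/\nu(G)$ steps with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $N=\lceil1/\nu(G)\rceil$, and let $V$ count the visits at times
$m_0+1,\dots,m_0+N$. Then $\E\{V\}\ge3/4$. By the strong Markov property,
$\E\{V|V\ge1\}\le1+N\nu(G)+\sum_ne_n\le C$. Hence $\Pr\{V\ge1\}\ge c$. Repeat
the experiment a bounded number of times.
\end{proof}

\subsection{Time and cost scales}
\label{sec:scales}

For given $K$ and $\lambda$, write $T\dfn T_K(\lambda)$ and
$\sigma\dfn\lambda T$. These will be the scales of the phrase length and of
the redundancy per phrase. In the rest of Section~\ref{sec:main}, all sets $F$
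have at most $K$ points. We call $F$ \emph{optimal} if it attains the minimum
defining $T_K(\lambda)$.

\begin{lemma}
\label{lem:scales}
The following hold, uniformly in $K$.
\begin{enumerate}
\item[(a)] For $a\ge1$,
$a^{-1}T_K(\lambda)\le T_K(a\lambda)\le a^{-1/12}T_K(\lambda)$.
\item[(b)] Every $F$ satisfies $\Gamma_F(\sigma/3)\le\lambda$. An optimal $F$
satisfies $\Gamma_F(a\sigma)\ge(a/2)^{3/2}\lambda$ for $a\ge2$.
\item[(c)] $\sqrt\sigma\,Q_K(\sqrt\sigma)\asymp1/T$. For large $T$,
$cT^{-2}\le\sigma\le CT^{-2/k}$.
\item[(d)] For every $F$ and $a>0$, $\Gamma_F(a\sigma)\le C_a\lambda$ and
$\Gamma_F'(a\sigma)\le C_a/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Gamma_F$ is convex and continuously differentiable, and
\begin{equation}
\label{eq:growth}
\Gamma_F(av)\ge a^{3/2}\Gamma_F(v),\qquad a\ge1.
\end{equation}
Let $T_F(\lambda)=\int_0^\infty\dif v/[\lambda+\Gamma_F(v)]$, and let $v_F$
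solve $\Gamma_F(v_F)=\lambda$. Splitting the integral at $v_F$ and using
\eqref{eq:growth} gives $v_F/2\le\lambda T_F(\lambda)\le3v_F$, which implies
(b). Furthermore,
\[
T_F(\lambda)\ge-\lambda T_F'(\lambda)
=\int_0^\infty\frac{\lambda\,\dif v}{[\lambda+\Gamma_F(v)]^2}
\ge\frac{v_F}{4\lambda}\ge\frac{T_F(\lambda)}{12}.
\]
Integrating and minimizing over $F$ gives (a).

By Lemma~\ref{lem:basic}(c) and \eqref{eq:doubling},
$\max_F\Gamma_F(v)\asymp v^{3/2}Q_K(\sqrt v)$. Together with (b), this gives
$\lambda\asymp\sigma^{3/2}Q_K(\sqrt\sigma)$. Parts (c) and (d) now follow from
\eqref{eq:doubling} and $\Gamma_F'(v)\le\Gamma_F(2v)/v$.
\end{proof}

For a given $F$, the \emph{threshold} $v(t)$ is the solution of
\begin{equation}
\label{eq:ode}
v'(t)=\lambda+\Gamma_F(v(t)),\qquad v(0)=0.
\end{equation}
It increases to infinity at time $T_F(\lambda)\ge T$.

All $o(\cdot)$ terms below refer to $T\to\infty$ with the auxiliary parameters
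fixed. They are uniform in $K$, $F$, and the initial point. We set
$n_0\dfn\lceil T^{1/4}\rceil$, so that $Te_{n_0}\to0$. By
Lemma~\ref{lem:scales}(c), $\sigma\to0$, and terms that are exponentially
small in $T$ are $o(\sigma)$.

\subsection{The converse}
\label{sec:converse}

In this subsection, $F=\{\bar z_j\}$ is the set of boundary laws of the given
code. We first show that short phrases are costly.

\begin{lemma}
\label{lem:coarse}
For large $T$, every code with at most $K$ dictionaries satisfies
$(r+\lambda)\bar L\ge c\sigma$.
\end{lemma}

\begin{proof}
If $\bar L>T/(96m_0)$, there is nothing to prove. Otherwise, let
$G=\{\varphi<\sigma/6\}$. By \eqref{eq:volumes} and
Lemma~\ref{lem:scales}(b), $\nu(G)\le6\Gamma_F(\sigma/3)/\sigma\le6/T$. Start
the chain at $(\bar z_{J_0},0)$ and stop it at $L=\Sigma_{m_0}\ge m_0$. Then
\[
\Pr\{W_L\in G\}\le\Pr\{L>4m_0\bar L\}+\sum_{m_0\le n\le4m_0\bar L}[\nu(G)+e_n]
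\le\frac34.
\]
By \eqref{eq:identity}, \eqref{eq:khodak}, and Kraft's inequality,
$m_0r\bar L\ge\E\{\chi\}\ge c\sigma$.
\end{proof}

\begin{proposition}[Converse]
\label{prop:converse}
Fix $\eta\in(0,1/4)$. If a code has at most $K$ dictionaries of size at most
$M$, and $\log M\le(1-2\eta)HT$, then $r\ge(1-o(1))\lambda$.
\end{proposition}

\begin{proof}
Let $N=\lfloor(1-\eta)T\rfloor$. For $t\le N$, the time remaining until $v$
blows up is at least $\eta T$. By \eqref{eq:growth}, it is also at most
$2v(t)/\Gamma_F(v(t))$. Thus $\Gamma_F(v(t))\le2v(t)/(\eta T)$, and Gronwall's
inequality gives
\begin{equation}
\label{eq:bounded}
v(t)\le C_\eta\lambda t,\qquad\Gamma_F(v(t))\le C_\eta\lambda,
\qquad0\le t\le N.
\end{equation}

Condition on $J_0=j$, start the chain at $(\bar z_j,0)$, and let $L=\Sigma_1$
and $L'=\min\{L,N\}$. The parsing tree has at most $M$ nodes at any depth $n$,
and $\log M\le(1-\eta)Hn$ for $n\ge N$ when $T$ is large. Separate the nodes
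of probability at most $2^{-(1-\eta/2)Hn}$ from the others. By
Lemma~\ref{lem:basic}(d),
\begin{equation}
\label{eq:tail}
\Pr\{L>n\}\le2^{-\eta Hn/2}+C_\eta e^{-c_\eta n},\qquad n\ge N.
\end{equation}

On every sample path,
\begin{equation}
\label{eq:path}
\min\{\varphi(W_{L'}),v(N)\}\ge v(L')-\sum_{n=1}^{L'}[v(n)-\varphi(W_n)]_+.
\end{equation}
The terms with $n\le n_0$ add up to at most $C_\eta\lambda n_0^2=o(\sigma)$.
For $n>n_0$, the event $\{L'\ge n\}$ is contained in $\{L'\ge n-n_0\}$, which
is determined by $X^{n-n_0}$. Writing $[v-\varphi]_+$ as the integral over
$s\in(0,v)$ of the indicator of $\{\varphi<s\}$, we obtain from
Proposition~\ref{prop:equi} that
\[
\E\bigl\{[v(n)-\varphi(W_n)]_+\bigm|X^{n-n_0}\bigr\}
\le\Gamma_F(v(n))+v(n)e_{n_0}.
\]
By \eqref{eq:bounded}, the expectation of the sum in \eqref{eq:path} is
therefore at most
\[
\E\Bigl\{\sum_{n\le\min\{L'+n_0,N\}}\Gamma_F(v(n))\Bigr\}+o(\sigma)
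=\E\Bigl\{\int_0^{L'}\Gamma_F(v(t))\,\dif t\Bigr\}+o(\sigma).
\]
By \eqref{eq:ode}, the last integral equals $v(L')-\lambda L'$. Substituting
into \eqref{eq:path}, and using \eqref{eq:tail} to replace $L'$ by $L$, gives
\[
\E\bigl\{\min\{\varphi(W_L),v(N)\}\bigr\}\ge\lambda\E\{L\}-o(\sigma).
\]
Since $v(N)\to0$, we have $\chi\ge(1-o(1))\min\{\varphi(W_L),v(N)\}$.
Averaging over $j$ and using \eqref{eq:identity} and \eqref{eq:khodak}, we get
$r\bar L\ge\E\{\chi\}\ge\lambda\bar L-o(\sigma)$. By Lemma~\ref{lem:coarse},
the error term is $o((r+\lambda)\bar L)$, and the claim follows.
\end{proof}

\subsection{Stopping rules}
\label{sec:rules}

From here on, $F$ is optimal. A \emph{rule} specifies, for each initial point
of the chain, a bounded stopping time $L$ of the source and a number
$\delta\equiv U_L$ (mod $1$), known at time $L$, with $|\delta|\le2$. Its
\emph{duration} is the largest possible value of $L$. All bounds on rules are
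understood to hold for every initial point.

\begin{lemma}[One-sided rules]
\label{lem:onesided}
For $4\sigma\le v\le\beta/4$ there are rules $\cR^+(v)$ and $\cR^-(v)$, of
duration at most $CT\sqrt{\sigma/v}$, such that $\pm\delta\ge\sqrt\sigma$
always, $\E\{\chi\}\le Cv$, and $\E\{|\delta|\}\le C\sqrt v$.
\end{lemma}

\begin{proof}
Let $v_i=4^iv$, $i\ge0$. While $v_i\le\beta/4$, stage $i$ waits for a visit to
\[
G_i=\{(z,u):\ \varphi(z,u)<v_i,\ \pm u>\sqrt{v_i}/2\}
\]
for at most the number of steps given by Lemma~\ref{lem:hit}. At a visit, the
rule stops with $\delta=U_L$. If the first stage with $v_i>\beta/4$ is
reached, the rule stops at once, with $\pm\delta\in[1,2)$.

By Lemma~\ref{lem:scales}(b),
$\lambda\le\Gamma_F(2\sigma)\le C\sigma^{3/2}\mu\{D(z\|F)<2\sigma\}$. Since
$2\beta<1$, the set $G_i$ contains all points with $D(z\|F)<2\sigma$ and
$\sqrt{v_i}/2<\pm u<\sqrt{v_i}$. Thus $\nu(G_i)\ge c\,2^i\sqrt{v/\sigma}/T$,
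and summing the stage lengths bounds the duration. Stage $i$ is reached with
probability at most $8^{-i}$. A stop in that stage has $\chi\le Cv_i$ and
$|\delta|\le C\sqrt{v_i}$. Summing over $i$ completes the proof.
\end{proof}

These rules suffice for Theorem~\ref{thm:order}. The exact constant requires a
rule that follows the threshold \eqref{eq:ode}. The next lemma is the only
place where non-resonance is used.

\begin{lemma}[A nearly optimal rule]
\label{lem:optimal}
Let $K=1$, let the source be non-resonant, and fix $p\in(0,1/8]$. For large
$T$ there is a rule $\cR^0$, of duration at most $(1+p)T$, such that
\begin{equation}
\label{eq:goodrule}
\E\{\chi-\lambda L\}\le p\sigma,\qquad
|\E\{2^{-\delta}\}-1|\le p\sqrt\sigma/4.
\end{equation}
\end{lemma}

\begin{proof}
Fix a large constant $B\ge4$, and let $N$ be the first integer with
$v(N)\ge B\sigma$. By Lemma~\ref{lem:scales}(d), $v'\le C_B\sigma/T$ as long
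as $v\le2B\sigma$. Hence, for large $T$, $v(N)\le2B\sigma$ and $N<T$. Let
$G_n=\{\varphi<v(n)\}$, so that $\nu(G_N)\le C_B/T$. Let $L_0$ be the first
$n\in(n_0,N]$ with $W_n\in G_n$, and let $L_0=\infty$ if there is none. The
rule stops at $L_0$, with $\delta=U_{L_0}$, if $L_0\le N$. Otherwise it runs
$\cR^+(v(N))$ from time $N$.

We first show that quick returns are rare:
\begin{equation}
\label{eq:noreturn}
\sup_{(z,u)\in G_N}\ \sum_{i=1}^{n_0}\Pr\{W_i\in G_N\mid W_0=(z,u)\}=o(1).
\end{equation}
Suppose that a fixed nonempty word $w$ leads from $G_N$ into $G_N$ for
arbitrarily large $T$. Since $F$ is a single point, the diameter of $G_N$
tends to zero. By compactness, some $z\in\cZ$ then satisfies $z\cdot w=z$ and
$\log P_z(w)\in\mathbb Z$. This $z$ is a positive left eigenvector of $A_w$,
so $\spr(A_w)=P_z(w)$, contrary to non-resonance. Hence, for any fixed $m$,
the first $m$ terms of \eqref{eq:noreturn} vanish for large $T$. The others
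add up to at most $n_0\nu(G_N)+\sum_{i>m}e_i$, which proves
\eqref{eq:noreturn}.

Next, let $s_n=\Pr\{L_0\ge n\}$. We claim that
\begin{equation}
\label{eq:hazard}
\sum_{n=1}^N\ \sup_{G\subset G_n}
\bigl|\Pr\{L_0=n,\ W_n\in G\}-s_n\nu(G)\bigr|=o(1),
\end{equation}
where the supremum is over targets. The terms with $n\le n_0$ contribute at
most $n_0\nu(G_N)=o(1)$. For $n>n_0$,
\[
\Pr\{L_0=n,W_n\in G\}=\Pr\{L_0>n-n_0,W_n\in G\}-\Pr\{n-n_0<L_0<n,W_n\in G\}.
\]
The subtracted terms, even with $G$ replaced by $G_N$, add up to $o(1)$ by
\eqref{eq:noreturn} and the strong Markov property. By
Proposition~\ref{prop:equi}, the first term differs from $s_n\nu(G)$ by at
most $e_{n_0}+\Pr\{n-n_0<L_0<n\}\nu(G_N)$. These errors add up to at most
$Ne_{n_0}+n_0\nu(G_N)=o(1)$, proving \eqref{eq:hazard}.

We use \eqref{eq:hazard} three times. First, take $G=G_n$. Then
$s_{n+1}=s_n[1-\Gamma_F'(v(n))]$, up to errors whose absolute values add up to
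$o(1)$. Since $\Gamma_F'(v(t))$ is nondecreasing and is the derivative of
$\ln[\lambda+\Gamma_F(v(t))]$, Lemma~\ref{lem:scales}(b) gives
\begin{equation}
\label{eq:survival}
\Pr\{L_0>N\}\le\frac{\lambda}{\lambda+\Gamma_F(v(N))}+o(1)
\le(B/2)^{-3/2}+o(1).
\end{equation}
Second, take $G=\{\varphi<s\}$ and integrate over $s<v(n)$. With
$L'=\min\{L_0,N\}$, this gives
\[
\E\{v(L_0)-\varphi(W_{L_0});\,L_0\le N\}
=\sum_{n=1}^Ns_n\Gamma_F(v(n))+o(\sigma)
\ge\E\{v(L')-\lambda L'\}-o(\sigma).
\]
On $\{L_0\le N\}$ we have $\chi=\varphi(W_{L_0})+o(\sigma)$. Therefore
$\E\{\chi;L_0\le N\}\le\lambda\E\{L'\}+o(\sigma)$. Third, take
$G=G_n\cap\{\pm u>s\}$ and integrate over $s>0$. By the symmetry of $\nu$ and
$G_n$ in $u$, we obtain $\E\{\delta;L_0\le N\}=o(\sqrt\sigma)$.

Adding the contribution of $\{L_0>N\}$, by \eqref{eq:survival} and
Lemma~\ref{lem:onesided}, yields
\[
\E\{\chi-\lambda L\}\le[CB^{-1/2}+o(1)]\sigma,\qquad
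|\E\{\delta\}|\le[CB^{-1}+o(1)]\sqrt\sigma,
\]
and the duration is at most $(1+CB^{-1/2})T$. In particular,
$\E\{\psi(\delta)\}\le\E\{\chi\}=O(\sigma)$. By \eqref{eq:khodak}, all the
claims hold once $B$ is large enough.
\end{proof}

\subsection{From stopping rules to codes}
\label{sec:codes}

A rule is not yet a code. The Kraft sum must be brought just below one, the
true boundary laws differ from the design points, and the tree may have too
many leaves. The next lemma deals with these three issues in turn.

\begin{lemma}
\label{lem:code}
Fix $\eta\in(0,1/8]$, $\tau\in[1/2,2]$, and $p\in(0,1]$. If $p<1$, assume that
a rule $\cR^0$ of duration at most $\tau T$ satisfies \eqref{eq:goodrule}.
Then, for large $T$, there is a code with at most $K$ dictionaries of size at
most $M$ such that
\begin{equation}
\log M\le(\tau+4\eta)HT,\qquad\eta T\le\bar L\le(\tau+3\eta)T,\qquad
(r-\lambda)\bar L\le Cp\sigma,
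\end{equation}
where $C$ depends only on the source.
\end{lemma}

\begin{proof}
Let $\cR^\pm=\cR^\pm(C_0\sigma)$, with the constant $C_0\ge4$ so large that
their durations are at most $T/2$. We build one dictionary for each
$z_j\in F$, running the chain from $(z_j,0)$. A phrase begins with two
arbitrary words $w$ and $w'$, each of length $\lceil\eta T\rceil$. It then
continues according to one of the rules, selected by $(w,w')$. The phrase $y$
receives the integer length $\ell_j(y)=\delta-\log P_{z_j}(y)$. The next index
$g(j,y)$ is that of a point of $F$ attaining $D(z_j\cdot y\|F)$.

\emph{The Kraft sum.} Fix $w$. Each $w'$ has exponentially small conditional
probability, so there is a set $E$ of words $w'$ with conditional probability
in $[p,2p]$. For $p=1$, take all of them. Use $\cR^0$ outside $E$. If $\cR^+$
is used throughout $E$, then
\[
\E\{2^{-\delta}|w\}-1\le-p(1-2^{-\sqrt\sigma})+p\sqrt\sigma/4<0.
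\]
If $\cR^-$ is used throughout $E$, this difference is similarly positive.
Switch the words of $E$ from $\cR^+$ to $\cR^-$ one at a time, and stop just
before the difference becomes positive. Each switch changes it by an
exponentially small amount, so
\[
1-o(\sigma)\le\E\{2^{-\delta}|w\}\le1.
\]
Averaging over $w$ gives Kraft's inequality. Moreover, by \eqref{eq:khodak},
\eqref{eq:goodrule}, and Lemma~\ref{lem:onesided},
\begin{equation}
\label{eq:conditional}
\E\{\delta+D(Z_L\|F)-\lambda L\mid w\}\le Cp\sigma\qquad\text{for every }w,
\end{equation}
where $L$ is now the length of the whole phrase.

\emph{The initial law.} Keep the code fixed, and draw the source from $P_z$
for an arbitrary $z\in\cZ$. By Lemma~\ref{lem:basic}(a),(b), all conditional
probabilities given $w$ change by a factor $1+O(\theta^{\eta T})$, and the
final filter changes by $O(\theta^{\eta T})$. The integrand in
\eqref{eq:conditional} is bounded, and $D$ is Lipschitz. Hence
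\begin{equation}
\label{eq:robust}
\E_z\bigl\{\ell_j(Y)+\log P_{z_j}(Y)+D(z\cdot Y\|z_{g(j,Y)})-\lambda|Y|\bigr\}
\le Cp\sigma.
\end{equation}

\emph{The size.} On each path, turn into a leaf the first internal node, if
any, whose $P_{z_j}$-probability is below $2^{-(\tau+3\eta)HT}$. Give it the
length for which $\delta\in[2,3)$, and any next index. The Kraft sum does not
increase, because the deleted leaves had $\delta\le2$. The tree has depth at
most $(\tau+2\eta)T+2$. So, by Lemma~\ref{lem:basic}(b),(d), the new leaves
have exponentially small total probability under every $P_z$, $z\in\cZ$. Thus
\eqref{eq:robust} remains valid, and the mean phrase length lies in the stated
range. Every leaf now has probability at least $c\,2^{-(\tau+3\eta)HT}$, which
bounds $M$.

The lengths are integers satisfying Kraft's inequality, so they belong to a
prefix code. Keep only a closed communicating class of dictionaries. Applying
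\eqref{eq:robust} with $z=\bar z_j$, and then \eqref{eq:upper}, gives
$(r-\lambda)\bar L\le Cp\sigma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:order} and~\ref{thm:exact}]
Let $\lambda^*=\lambda(M,K)$. Choose $\lambda$ with
$(1-2\eta)HT_K(\lambda)=\log M$. By Lemma~\ref{lem:scales}(a),
$\lambda\ge(1-2\eta)^{12}\lambda^*$. Since $\eta$ is arbitrary,
Proposition~\ref{prop:converse} gives $r^*(M,K)\ge(1-o(1))\lambda^*$.

Lemma~\ref{lem:code}, with $\lambda=\lambda^*$, $p=1$, $\tau=1/2$, and
$\eta=1/8$, gives $r^*(M,K)\le C\lambda^*$. For this $\lambda$,
Lemma~\ref{lem:scales}(c) and the monotonicity of $Q_K$ give
$\sqrt\sigma\asymp\epsilon(M,K)$. Hence
$\lambda^*=\sigma/T\asymp[\epsilon(M,K)]^2/\log M$, which proves
Theorem~\ref{thm:order}.

Finally, let $K=1$ and let the source be non-resonant. For small $p$, choose
$\lambda$ with $(1+5p)HT_1(\lambda)=\log M$, so that
$\lambda\le(1+5p)^{12}\lambda^*$. Apply Lemmas~\ref{lem:optimal}
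and~\ref{lem:code} with $\tau=1+p$ and $\eta=p$. By Lemma~\ref{lem:coarse},
the resulting code satisfies $r-\lambda\le Cp(r+\lambda)$. Letting
$M\to\infty$ and then $p\to0$ completes the proof of Theorem~\ref{thm:exact}.
\end{proof}

\begin{remark}[Average delay]
Theorem~\ref{thm:order} remains true if the size constraint is replaced by
$\bar L\le\log M$. For the converse, apply Lemma~\ref{lem:coarse} with $T$ a
large constant multiple of $\log M$. For achievability, apply
Lemma~\ref{lem:code} as above with $T=\log M$. By Lemma~\ref{lem:scales}(a),
these changes in $T$ alter $\lambda$ only by constant factors.
\end{remark}

\section{The redundancy exponent and comparison with block codes}
\label{sec:exponent}

A block code of length $n$ has $M=\alpha^n$ and boundary law $\pi$. By
\eqref{eq:identity},
\[
nr\ge\E\{D(\pi\cdot X^n\|\pi)\}\to\int D(z\|\pi)\,\mu(\dif z).
\]
The limit is positive, since $\mu$ has no atoms (see \eqref{eq:frostman}
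below). The redundancy of block codes is thus at least of order $1/\log M$.
V2V codes do better by a power of $\log M$.

\begin{corollary}[A fixed number of dictionaries]
\label{cor:fixed}
For every regular source, every fixed $K$, and all large $M$,
\begin{equation}
\label{eq:range}
c_K(\log M)^{-3+c}\le r^*(M,K)\le C(\log M)^{-1-2/k}.
\end{equation}
If the $L^\infty$ dimension
$d\dfn\lim_{\epsilon\to0}\log Q_1(\epsilon)/\log\epsilon$ exists, then
\begin{equation}
\label{eq:exponent}
r^*(M,K)=(\log M)^{-1-\frac2{1+d}+o(1)}.
\end{equation}
For $k=2$ this limit always exists.
\end{corollary}

\begin{proof}
Since $Q_1\le Q_K\le KQ_1$, Theorem~\ref{thm:order} gives \eqref{eq:exponent}.
With \eqref{eq:doubling}, it also gives the upper bound in \eqref{eq:range}.
The lower bound follows once we show that
\begin{equation}
\label{eq:frostman}
Q_1(\epsilon)\le C\epsilon^c.
\end{equation}
Step~1 of Appendix~A provides words $a_1,a_2$ of equal length such that the
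sets $\cP\cdot a_1$ and $\cP\cdot a_2$ are a positive distance apart. Each map
$z\mapsto z\cdot x$ has a Lipschitz inverse, since $A_x$ is invertible. So
$\cP\cdot a_1w$ and $\cP\cdot a_2w$ are at distance at least $c^{|w|+1}$. For
small $\epsilon$ and $|w|\le c\log(1/\epsilon)$, a given ball of radius
$\epsilon$ must therefore miss one of them. Now reveal the past of the source
backwards, in blocks of length $|a_1|$. By Lemma~\ref{lem:basic}(b), each of
the first $c\log(1/\epsilon)$ blocks places the filter outside the ball with
conditional probability at least $c$. This proves \eqref{eq:frostman}.

For $k=2$ we use submultiplicativity, as in \cite{ps}. The simplex is an
interval, and in terms of its first coordinate the map $z\mapsto z\cdot w$ has
derivative $\det A_w/[P_z(w)]^2$. Up to bounded factors, it thus scales all
distances by
\begin{equation}
\label{eq:omega}
\omega(w)\dfn|\det A_w|/[P(w)]^2.
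\end{equation}
Let $\epsilon,\epsilon'<1$. Read the past backwards until the word $w$ read so
far first has $\omega(w)\le\epsilon$; then $\omega(w)\asymp\epsilon$. Summing
over these words, an interval $\mathcal I$ of radius $\epsilon\epsilon'$
satisfies
\[
\mu(\mathcal I)\le C\sum_wP(w)\,\mu\{z:z\cdot w\in\mathcal I\}.
\]
Each measure on the right is at most $CQ_1(\epsilon')$. A word that
contributes has $\cP\cdot w$ within distance $C\epsilon$ of $\mathcal I$, so
these words have total probability at most $CQ_1(\epsilon)$. Hence
$Q_1(\epsilon\epsilon')\le CQ_1(\epsilon)Q_1(\epsilon')$, and the limit exists
by Fekete's lemma.
\end{proof}

Since $Q_K\le1$, no number of dictionaries brings the redundancy below the
order $(\log M)^{-3}$. The number needed to reach that order is governed by
the typical local dimension of $\mu$.

\begin{corollary}[A growing number of dictionaries]
\label{cor:many}
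Let the source be regular, and suppose that $\mu$ is exact-dimensional with
dimension $d_1$. That is, for $\mu$-almost every $z$, the ball of radius
$\epsilon$ around $z$ has mass $\epsilon^{d_1+o(1)}$. Let
$K=\lceil(\log M)^\gamma\rceil$, $\gamma\ge0$. Then $(\log M)^3r^*(M,K)$ stays
bounded if $\gamma>d_1$, and tends to infinity if $\gamma<d_1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:order}, the quantity in question is of order
$[\epsilon(M,K)\log M]^2$. Take $\gamma'$ strictly between $\gamma$ and $d_1$,
and apply Egorov's theorem. If $\gamma>d_1$, there is a set of mass at least
$1/2$ that is covered by $O(\epsilon^{-\gamma'})$ balls of radius $\epsilon$.
Hence $Q_K(1/\log M)\ge1/2$ for large $M$, and $\epsilon(M,K)\le2/\log M$. If
$\gamma<d_1$, there are sets of mass arbitrarily close to one that meet every
ball of radius $\epsilon$ in mass $O(\epsilon^{\gamma'})$. Hence
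$Q_K(a/\log M)\to0$ for every fixed $a$, and $\epsilon(M,K)\log M\to\infty$.
\end{proof}

\section{Worked example: a binary Markov chain in noise}
\label{sec:example}

Take the symmetric binary Markov chain of \cite{sg,merhav}, with
self-transition probability $q$, and observe it through a binary symmetric
channel with crossover probability $p$. Then
\[
\Pi=\begin{pmatrix}q&1-q\\1-q&q\end{pmatrix},\qquad
A_0=\Pi\begin{pmatrix}1-p&0\\0&p\end{pmatrix},\qquad
A_1=\Pi\begin{pmatrix}p&0\\0&1-p\end{pmatrix}.
\]
Both $A_0$ and $A_1$ have the eigenvalues
\begin{equation}
\xi_{1,2}=\tfrac12\Bigl[q\pm\sqrt{q^2-4(2q-1)p(1-p)}\Bigr].
\end{equation}

\begin{proposition}
\label{prop:example}
Let $0<p<1-q<1/2$. Then the source is regular, and as $M\to\infty$,
\begin{equation}
\label{eq:closed}
r^*(M,1)\asymp(\log M)^{-3+2\log\xi_1/\log\xi_2}.
\end{equation}
Moreover, Corollary~\ref{cor:many} applies, with
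$d_1=H/[-\log(\xi_1\xi_2)-2H]$.
\end{proposition}

\begin{proof}
The matrices are positive and invertible. Consecutive symbols have correlation
$(2q-1)(1-2p)^2\ne0$, so the source is not memoryless, and hence it is
regular.

Since $p<1-q$, the filter always strictly favors the state equal to the last
symbol. So the closed intervals $\cP\cdot0$ and $\cP\cdot1$ are disjoint. The
intervals $\cP\cdot w$, $|w|=n$, are then disjoint too, and
$\mu(\cP\cdot w)=P(w)$. By \eqref{eq:omega}, $\cP\cdot w$ has length of order
$\omega(w)=(\xi_1\xi_2)^n/[P(w)]^2$. Its distance from $\cP\cdot w'$, for
another word $w'$ of length $n$, is at least $c\,\omega(w'')\ge c\,\omega(w)$,
where $w''$ is the longest common suffix of $w$ and $w'$.

Both matrices $\Pi^{-1/2}A_x\Pi^{1/2}$ are symmetric, with operator norm
$\xi_1$. Thus $P(w)\le C\xi_1^n$ and $\omega(w)\ge c(\xi_2/\xi_1)^n$. Both
bounds are attained, up to constants, by the all-zero word. It follows that
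$Q_1((\xi_2/\xi_1)^n)\asymp\xi_1^n$. In other words,
$Q_1(\epsilon)\asymp\epsilon^d$ with $d=\log\xi_1/\log(\xi_2/\xi_1)$, and
Theorem~\ref{thm:order} gives \eqref{eq:closed}.

By the same separation, the local dimension of $\mu$ at a typical point is the
limit of $\log P(w)/\log\omega(w)$, where $w$ consists of the last $n$
symbols. Since $-\frac1n\log P(w)\to H$ almost surely, this limit is $d_1$.
\end{proof}

\begin{example}
For $q=0.9$ and $p=0.05$, we have $\xi_1\approx0.8556$ and
$\xi_2\approx0.0444$, so $r^*(M,1)\asymp(\log M)^{-2.8998\ldots}$. This source
is also non-resonant. Indeed, each $200A_x$ is an integer matrix with
determinant $1520=2^4\cdot5\cdot19$. For $|w|=n$, a rational eigenvalue of
$200^nA_w$ is therefore an integer dividing $1520^n$. It is not divisible by
$5^{2n}$, so it is not $200^n$ times a power of two. Hence
Theorem~\ref{thm:exact} applies, and $r^*(M,1)\sim\lambda(M,1)$.
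\end{example}

\section{Conclusion}

For a regular hidden Markov source, the design of a V2V code reduces to
stopping a Markov chain made of the filter and the fractional part of the
self-information. This gives the order of the minimum redundancy for any
number of dictionaries, and its exact first-order behavior for one dictionary
and a non-resonant source. When the relevant dimensions of the Blackwell
measure exist, they acquire an operational meaning. The $L^\infty$ dimension
sets the redundancy exponent of an ordinary V2V code, and the typical local
dimension sets the number of dictionaries needed to remove the penalty for
hidden memory.

We have not determined the exact constant for resonant sources or for $K\ge2$,
where visits to the target may occur in clusters. Sources with zero entries or
singular matrices are not covered; in particular, the theorems do not apply to
memoryless or finite-order Markov sources.

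\section*{Appendix A: Proof of the equidistribution estimate}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

This appendix proves Proposition~\ref{prop:equi}. The idea is that two short
words, separated by a word $w$, interact in the log-likelihood by an amount
that decreases with $w$ and passes through every scale. Each frequency is
therefore disturbed by a suitable choice of $w$.

\paragraph{Step 1: Spanning words.}
We claim that there are words $a_1,\dots,a_k$ and $b_1,\dots,b_k$, all of one
length $j$, with the following property. For every probability row $z$ and
probability column $v$, the matrix $U$ with rows $zA_{a_i}$ and the matrix $V$
with columns $A_{b_l}v$ have entries in $[c,C]$ and determinants of modulus at
least $c$.

By Lemma~\ref{lem:basic}(a), every left-infinite sequence has a limit
$\lim_nz\cdot(x_{-n}\cdots x_0)$, approached uniformly in $z$. Since
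$\pi A_w=\sum_{|w'|=n}\pi A_{w'w}$ for all $n$, each $\pi\cdot w$ lies in the
closed convex hull of these limits. By minimality, $k$ of the limits are
linearly independent. Let the $a_i$ be sufficiently long suffixes of the
corresponding sequences. Then $U$ has the stated property, and the compact
sets $\cP\cdot a_i$ are disjoint. The $b_l$ are obtained in the same way from
right-infinite sequences, using $A_w\one=\sum_{|w'|=n}A_{ww'}\one$.

\paragraph{Step 2: Cancellation within one block.}
We claim that for all $t\ge1$, all $m\ge C\ln(2t)$, all $z\in\cP$, and all
positive columns $v$,
\begin{equation}
\label{eq:cancel}
\Bigl|\sum_{|f|=m}(zA_fv)^{1+\mathrm it}\Bigr|\le(1-c)\sum_{|f|=m}zA_fv.
\end{equation}

For a nonzero matrix $B$, let $\kappa(B)$ be the largest modulus of its
$2\times2$ minors, divided by the square of the largest modulus of its
entries. By the Cauchy--Binet formula, $\kappa$ changes by a bounded factor
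when $B$ is multiplied, on either side, by a bounded matrix with a bounded
inverse. Hence
\[
\kappa(A_{wx})\asymp\kappa(A_w),\qquad\kappa(UA_wV)\asymp\kappa(A_w).
\]
Also, $\kappa(A_w)=1$ for the empty word, and $\kappa(A_w)\le C\theta^{|w|}$
by Lemma~\ref{lem:basic}(a). The entries of $B=UA_wV$ are positive and
comparable to one another, so
\begin{equation}
\label{eq:cross}
\max_{i,i',l,l'}\Bigl|\ln\frac{B_{il}B_{i'l'}}{B_{il'}B_{i'l}}\Bigr|
\asymp\kappa(B)\asymp\kappa(A_w).
\end{equation}

Let $\mathcal W$ be the set of words $w$ at which $\kappa(A_w)$ first falls
below $c_1/t$ as letters are appended, where $c_1<1$ is a small constant. This
is a complete prefix-free set, of depth at most $C\ln(2t)$, on which
$\kappa(A_w)\asymp c_1/t$. We fix $c_1$ so that, for $w\in\mathcal W$, the
left-hand side of \eqref{eq:cross} lies in $[c/t,1/t]$.

Every $f$ of length $m$ factors uniquely as $awbw'$, with $|a|=|b|=j$ and
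$w\in\mathcal W$. Group the terms of \eqref{eq:cancel} according to $(w,w')$.
Each group has $\alpha^{2j}$ terms of comparable moduli. Apply
\eqref{eq:cross} with $V$ built from the normalized column $A_{w'}v$. It shows
that four terms of the group have arguments $\phi_1,\dots,\phi_4$ with
\[
c\le|(\phi_1-\phi_2)+(\phi_3-\phi_4)|\le1.
\]
One of the two differences is then at distance at least $c/2$ from
$2\pi\mathbb Z$. So the modulus of the sum over the group is at most $1-c$
times the sum of the moduli. Adding over the groups proves \eqref{eq:cancel}.

\paragraph{Step 3: Many blocks.}
It suffices to consider large $n$. Let $m=\lfloor\sqrt{n/2}\rfloor$. By
conditioning on the first $n-2m^2$ symbols, we may assume that $n=2m^2$. Let
$(z,u)$ be the initial point. Write $x^n=f_1g_1\cdots f_mg_m$, with all blocks
of length $m$, and define the probability law
\[
\tilde P(x^n)\dfn\prod_{i=1}^mP_{\zeta_{i-1}}(f_ig_i),\qquad
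\zeta_0=z,\quad\zeta_i=\pi\cdot g_i.
\]
By Lemma~\ref{lem:basic}(a),(b),
$|\ln[P_z(x^n)/\tilde P(x^n)]|\le Cm\theta^m$.

Let $h$ be an integer with $1\le h\le h_0\dfn\lfloor e^{c_2m}\rfloor$, where
$c_2>0$ is small, and let $t=2\pi h/\ln2$. Then
\[
\E\{e^{2\pi\mathrm ihU_n};\,g_m=g\}
=e^{2\pi\mathrm ihu}\sum_{x^n:\ g_m=g}[P_z(x^n)]^{1+\mathrm it}.
\]
Replacing $P_z$ by $\tilde P$ causes a total error, summed over $g$, of at
most $Chm\theta^m$. After this replacement, and with $g_1,\dots,g_m$ fixed,
the sum over $f_1,\dots,f_m$ is a product of $m$ sums. The $i$-th of these has
the form \eqref{eq:cancel}, with row $\zeta_{i-1}$ and column $A_{g_i}\one$.
Therefore
\begin{equation}
\label{eq:fourier}
\sum_g\bigl|\E\{e^{2\pi\mathrm ihU_n};\,g_m=g\}\bigr|\le(1-c)^m+Chm\theta^m.
\end{equation}

\paragraph{Step 4: From frequencies to targets.}
The Erd\H os--Tur\'an inequality for measures \cite{np} states that, for any
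random variable $\Theta$ on $\mathbb T$ and any integer $h_0\ge1$,
\[
\sup_{\mathcal I}\bigl|\Pr\{\Theta\in\mathcal I\}-|\mathcal I|\bigr|
\le C\Bigl(\frac1{h_0}+\sum_{h=1}^{h_0}\frac{|\E\{e^{2\pi\mathrm ih\Theta}\}|}h\Bigr),
\]
where the supremum is over intervals and $C$ is absolute. Apply it to $U_n$
given $g_m=g$, and average over $g$. If $c_2$ is small enough,
\eqref{eq:fourier} yields
\begin{equation}
\label{eq:discrepancy}
\sum_g\Pr\{g_m=g\}\,\sup_{\mathcal I}
\bigl|\Pr\{U_n\in\mathcal I\mid g_m=g\}-|\mathcal I|\bigr|\le Ce^{-cm}.
\end{equation}

Now let $G$ be a target. Its section over a filter value $z'$ is the interval
$G^{z'}=\mathcal I\cap(-s(z'),s(z'))$, where
$s(z')=\sqrt{[v-D(z'\|F)]_+/\beta}$. By Lemma~\ref{lem:basic}(c),
$|s(z')-s(z'')|\le C|z'-z''|^{1/2}$, uniformly in $F$ and $v$. Since
$|Z_n-\pi\cdot g_m|\le C\theta^m$, the section $G^{Z_n}$ lies between two
intervals that depend only on $g_m$ and whose lengths are within
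$C\theta^{m/2}$ of $|G^{\pi\cdot g_m}|$. By \eqref{eq:discrepancy},
\[
\Pr\{W_n\in G\}=\sum_g\Pr\{g_m=g\}\,|G^{\pi\cdot g}|+O(e^{-cm}).
\]
By Lemma~\ref{lem:basic}(a), the law of $g_m$ is within $C\theta^m$ of $P$ in
total variation. Also, $\mu$ is the law of a random vector lying within
$C\theta^m$ of $\pi\cdot g$, with $g$ drawn from $P$. The last sum is
therefore $\int|G^{z'}|\,\mu(\dif z')+O(e^{-cm})=\nu(G)+O(e^{-cm})$. Since
$m\asymp\sqrt n$, the proof is complete. \qed

\end{document}
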